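# Forgetting Delay: Towards Safe Deletion in m-Invariant Re-publication of Randomly Updated Datasets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher who follows m-invariance need not keep deleted tuples. Their sensitive values, however, survive in the relation between the public releases and the remaining tuples, and a later breach of the current table can bring them back. We ask how long this danger lasts, and how far counterfeits can shorten it.

We study a table with Poisson insertions, exponential lifetimes and average size $N$. It is re-published after every update, with known group memberships and at most $C$ counterfeits on average. Under any generalization principle with groups of bounded size, a breach reveals $\Omega(N\log(N/C))$ deleted values on average, once $N/C$ is large.

For m-invariance, we determine the least mean time until a breach says nothing more about a deleted tuple than the releases do. Suppose that every sensitive value has probability below $1/m$, and that $C$ lies between a constant times $\ln^2N$ and $N/16$. The answer, in mean lifetimes, is $\log_4(N/C)\pm O(1)$ for $m=2$, and $\ln(N/C)\pm O(\log\log(N/C))$ for every $m\ge3$. As in the original model, the adversary does not reason about the publisher's algorithm.

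**General Terms:** Algorithms, Theory.
**Keywords:** Privacy, m-invariance, Counterfeits, Deletion.

## 1. INTRODUCTION

Generalization protects a *microdata* table by dividing its tuples into groups, and publishing the sensitive values of each group without saying who owns which. When the table changes and is published again, an adversary can intersect the candidate values of a person across releases.

Xiao and Tao [16] prevent this with *m-invariance*. Every group holds at least $m$ values, all distinct, and all the groups that ever host a tuple hold the same set of values. When no real tuple supplies a required value, the publisher adds a *counterfeit*. The disclosure risk is then at most $1/m$. Their algorithm tries to use as few counterfeits as possible, and it allows old versions of the microdata to be destroyed.

### 1.1 Motivation

One reason to destroy old records is to limit the harm of a future breach. A hospital that keeps only its current patients expects that a stolen database will not hurt its former ones. Re-publication defeats this expectation.

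Consider Table 1. Ann and Dev have *asthma*, while Ben, Cat and Eve have *flu*. Every group is published with the values {*asthma*, *flu*}, so both sequences are 2-invariant.

| Release | Current patients | (a) No counterfeits | (b) Two counterfeits |
|---|---|---|---|
| 1 | Ann, Ben | {Ann, Ben} | {Ann, Ben} |
| 2 | Ann, Cat | {Ann, Cat} | {Ann, Cat} |
| 3 | Cat, Dev | {Cat, Dev} | {Cat, $c_1$}, {Dev, $c_2$} |
| 4 | Dev, Eve | {Dev, Eve} | {Dev, Eve} |

**Table 1: Two 2-invariant sequences for the same microdata**

Suppose that the microdata is stolen after release 4. In sequence (a), Dev's *asthma* shows that Cat had *flu*. Therefore Ann had *asthma*, and Ben had *flu*. The adversary has rolled the table back to its first day. In sequence (b), the stolen records say nothing about Ann, Ben or Cat.

The effect already occurs in the running example of [16], where the second microdata table and the first release determine the diseases of all five deleted patients.

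Counterfeits thus have a second use: they cut the links between the past and the present. This leads to our question. *With a given budget of counterfeits, how soon can a publisher forget a deleted tuple?*

### 1.2 Contributions

We answer the question in a continuous-time analogue of the experiments in [16]. Random tuples are inserted and deleted, the table holds $N$ tuples on average, and a release follows every update. The adversary knows the members of each group. The publisher may keep $C$ counterfeits on average.

First, we show that no generalization principle avoids the problem. If groups have size at most $k$, a breach reveals with certainty an average of at least

$$\frac{N}{3k-4}\Big(\ln\frac{N}{2kC}-2\Big)$$

deleted values. When counterfeits are rare enough, a breach harms more former members than current ones.

Second, we characterize exactly when an m-invariant sequence has forgotten a tuple, and we find the optimal *forgetting delay*. Table 2 gives the bounds, in mean lifetimes, with $\Lambda=\ln(N/C)$ and $C\le N/16$.

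| | Every m-invariant publisher | Our algorithms |
|---|---|---|
| $m=2$ | $\ge \Lambda/\ln4-1$ | $\le\Lambda/\ln4+O(1)$ |
| $m\ge3$ | $\ge\Lambda-3\ln\Lambda-9$ | $\le\Lambda+2\ln\Lambda+O(1)$ |

**Table 2: The forgetting delay**

The upper bounds assume that every sensitive value has probability below $1/m$, and that $C\ge K\ln^2N$. Here $K$ and the $O(1)$ terms depend on $m$ and the value distribution. Under the first assumption alone, a constant number of counterfeits gives delay $O(\log N)$. These guarantees concern an adversary who uses the content of the releases, but not the algorithm that produced them.

The leading constant is the same for all $m\ge3$, and $m=2$ is an exception. Pairs can forget quickly while linking only two live tuples at a time. Larger groups provably cannot.

Section 2 defines the problem. Section 3 presents the characterization and the lower bounds, and Section 4 the algorithms. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendix.

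## 2. BASIC DEFINITIONS

The microdata is empty at time 0. Tuples are inserted according to a Poisson process of rate $N$. Each has a sensitive value, drawn from a distribution $p$ on a finite domain, and is deleted after an exponential time of mean 1. All these choices are independent. The set of *live* tuples at time $t$ is $T(t)$, so $\mathbb E|T(t)|=N(1-e^{-t})$.

**DEFINITION 1 (PUBLISHER).** *After every update, a **publisher** issues a release. It partitions the live tuples into nonempty groups and may add counterfeits to them. For each group, it discloses the real members and the multiset of all values, including those of counterfeits. The **size** of a group is the size of this multiset. A group is **padded** if it contains a counterfeit.*

*The publisher may use randomness and the whole past, but it does not know future updates. It is **m-invariant**, for $m\ge2$, if every group has at least $m$ values, all distinct, and all groups hosting a given tuple have the same set of values. That set is the tuple's **signature**.*

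Known membership is the usual assumption for bucketized data [10]. It also holds for generalized tables whenever the quasi-identifiers of a person match only one group.

**DEFINITION 2 (WORLD / POSTERIOR).** *A **world** at time $t$ assigns a value to every tuple inserted so far, so that in every published group the values of the real members form a sub-multiset of the published values. An **independent prior** draws the value of each tuple independently, from a positive distribution that may vary with the tuple. Its **posterior** is obtained by conditioning on the assignment being a world.*

For an m-invariant sequence and the uniform prior, this is the random-world model of [16] with the hosting groups known. A *breach* at time $t$ gives the adversary the values of all tuples in $T(t)$.

**DEFINITION 3 (FORGOTTEN / RECOVERABLE).** *A deleted tuple is **forgotten** at time $t$ if, under the posterior of every independent prior, its value is independent of the values of $T(t)$. Otherwise it **lingers**. It is **recoverable** if it has the same value in all worlds that agree with the true values of $T(t)$.*

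Let $c(t)$, $lin(t)$ and $rec(t)$ be the numbers of counterfeits, lingering tuples and recoverable tuples at time $t$. For a process $X$, write

$$\operatorname{avg}[X]=\limsup_{h\to\infty}\frac1h\int_0^h\mathbb EX(t)\,dt .$$

**DEFINITION 4 (BUDGET / DELAY).** *A publisher has **budget** $C>0$ if $\operatorname{avg}[c]\le C$. Its **forgetting delay** is $D=\operatorname{avg}[lin]/N$.*

Thus $D$ is the number of former members that a breach affects, per current member. By Little's law, it can also be read as the mean time from the deletion of a tuple until it is forgotten.

## 3. THEORY OF FORGETTING

Section 3.1 analyzes the attack of Table 1 against an arbitrary publisher. Section 3.2 characterizes forgetting under m-invariance, and Section 3.3 bounds its speed.

### 3.1 Rolling Back the Microdata

The adversary visits the deleted tuples from the latest to the earliest. If the last group of a tuple was not padded, and the values of its other members are known, the remaining value belongs to that tuple.

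The publisher can resist by regrouping, so that many such deductions depend on one padded group. The next theorem limits how fast this dependence can be concentrated.

**THEOREM 1.** *Every publisher with budget $C$ and groups of size at most $k$, where $k\ge2$, satisfies*

$$\operatorname{avg}[rec]\ \ge\ \frac{N}{3k-4}\Big(\ln\frac N{2kC}-2\Big),$$

*whether or not it is m-invariant.*

### 3.2 Components

**DEFINITION 5 (COMPONENT).** *Link two tuples if they have shared a group in some release up to time $t$. A **component** is a connected component of this graph. It is **live** if it contains a live tuple, and **extinct** otherwise.*

Components only grow and merge, and an extinct component never changes again. Under m-invariance, all members of a component have the same signature.

**LEMMA 1.** *Under m-invariance, a deleted tuple is forgotten if and only if its component is extinct. In that case, under the uniform prior, its value is uniform on its signature even after a breach.*

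A forgotten tuple therefore keeps the $1/m$ guarantee of [16]. When all groups have size 2, each component has only two possible assignments, so every lingering tuple is recoverable.

**EXAMPLE 1.** In Table 1a, the five patients form one live component. In Table 1b, the component {Ann, Ben, Cat} is extinct at release 4. It was still live at release 3, when a breach would have revealed Ann and Ben through Cat. ∎

### 3.3 The Speed Limit

The last live tuple of a component must be padded. Components therefore become extinct at rate at most $C$, while tuples arrive at rate $N$. On average, a component must collect $N/C$ tuples before it dies, and the question is how quickly this can be done.

**THEOREM 2.** *Let $C\le N/16$ and $\Lambda=\ln(N/C)$. Every m-invariant publisher with budget $C$ satisfies*

1. $D\ge\log_4(N/C)-1$;
2. $D\ge\Lambda-3\ln\Lambda-9$, *if $m\ge3$.*

To see why the cases differ, let two pairs lose one member each. The survivors can form a single pair, so the history has doubled while the live part is no larger. If three triples lose one member each, their six survivors need two groups. With larger groups, collecting history in this way also collects live tuples, and all of them must later be deleted. The next lemma extends this observation to every strategy.

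**DEFINITION 6 (QUICK TUPLE).** *Given $L>1$ and $H>0$, a tuple is **quick** if its component becomes extinct within time $H$ of the tuple's insertion, and has fewer than $L$ live tuples throughout this period.*

**LEMMA 2.** *For an m-invariant publisher with $m\ge3$ and budget $C$, and any $\eta>0$, the expected number of quick tuples inserted by time $h$ is at most*

$$\Big(\eta+\frac{(6LH+1)C}{\eta N}+o(1)\Big)Nh\qquad(h\to\infty).$$

Suppose that $m\ge3$, that $N>16C$, and that components always have fewer than $L$ live tuples. Take $\eta=1/4$ and $6LH+1=N/(16C)$. In the long run, at least half of the tuples stay in a live component for time $H$, so

$$D\ge\frac{N/(16C)-1}{12L}-1 .$$

A publisher that only refills its groups in place, with bounded group size, thus has a delay at least linear in $N/C$.

## 4. M-INVARIANT PUBLICATION WITH FAST FORGETTING

In this section, $0<p_v<1/m$ for every value $v$. This is a strict form of the m-eligibility condition of [16]. Constants in $O(\cdot)$ depend only on $m$ and $p$, and $N\ge1$.

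**THEOREM 3.** *There is a constant $K=K(m,p)$ with the following property. Let $K\le C\le N/16$ and $\Lambda=\ln(N/C)$. There are m-invariant publishers, with budget $C$ and groups of size exactly $m$, that achieve*

1. $D=O(\Lambda)$;
2. $D\le\Lambda+2\ln\Lambda+O(1)$, *if $C\ge K\ln^2N$;*
3. $D\le\log_4(N/C)+O(1)$, *if $C\ge K\ln^2N$ and $m=2$.*

Both of our algorithms assemble new groups in a *lobby* (Section 4.1). They differ in how they treat those groups afterwards (Sections 4.2 and 4.3).

### 4.1 The Lobby

Let $\mathcal S$ be the family of all sets of $m$ values. Consider a collection of live tuples with signature $S\in\mathcal S$, of which $n_v$ have value $v$. Its *imbalance* is the vector with entries

$$d_v=n_v-\frac1m\sum_{u\in S}n_u\qquad(v\in S).$$

The lobby has one queue for each $S\in\mathcal S$, with imbalance $(d_{S,v})_{v\in S}$. It follows three rules.

1. A newcomer with value $v$ joins a queue $S\ni v$ that minimizes $d_{S,v}$, and takes the signature $S$.
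2. As soon as a queue contains all its $m$ values, one tuple of each value leaves, and these tuples form a group.
3. Each waiting tuple is published alone, with $m-1$ counterfeits.

By rule 3, a waiting tuple is linked to no other tuple.

Other parts of the algorithm may request *offers*. A receiver with signature $S$ specifies a deterministic rate $r(t)$. A newcomer with value $v\in S$ is offered to it with probability $r(t)/(Np_v)$, so each value of $S$ is offered at rate $r(t)$. No newcomer is offered to two receivers. An accepted newcomer takes the signature $S$, and every other newcomer goes to the lobby.

**LEMMA 3.** *There is a constant $\gamma_0=\gamma_0(m,p)\in(0,1/2]$ such that, if the rates requested for each signature always total at most $4\gamma_0N$, then the offers are feasible and the lobby uses $O(1)$ counterfeits on average.*

### 4.2 The Cohort Algorithm

This algorithm pools groups of similar age and lets them die out together. It admits just enough newcomers to keep their values balanced. Its parameters are $\Delta\ge1/N$ and $\gamma\in(0,\gamma_0]$. Put

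$$W=N\min\{\Delta,1\},\qquad g(\tau)=We^{-(1-\gamma)\max\{\tau-\Delta,\,0\}},\qquad \tau^*=\Delta+\frac{\ln W}{1-\gamma},$$

so that $g(\tau^*)=1$. For each signature, a new *cohort* opens at each of the times $0,\Delta,2\Delta,\dots$. At age $\tau$, a cohort behaves as follows.

1. If $\tau<\Delta$, it takes every group of its signature that leaves the lobby.
2. If $\tau<\tau^*$, it requests offers at rate $\gamma g(\tau)$. It accepts value $v$ exactly when its own imbalance has $d_v<0$.
3. It publishes its live tuples in $\max_vn_v$ groups, with counterfeits for the missing values.

Rule 3 permits any grouping within the cohort that keeps the values in each group distinct, such as the one produced by the split phase of [16].

**LEMMA 4.** *The cohort algorithm is m-invariant, uses $O\big(1+\frac{\tau^*+1}{\gamma\Delta}\big)$ counterfeits on average, and has delay at most $\tau^*+O(1)$.*

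### 4.3 The Tournament Algorithm

For $m=2$, we repeatedly pair the survivors of earlier pairs. Given an integer $L\ge1$, put

$$\gamma=\gamma_0/L,\qquad F_i=N\Big(\frac{1+\gamma}2\Big)^{i-1}.$$

Each signature has *pools* $1,\dots,L$. A tuple in a pool is published with one counterfeit. Pairs that leave the lobby have *rank* 0.

1. When a member of a pair of rank $i-1$ is deleted, the survivor enters pool $i$.
2. For $i<L$, two tuples of pool $i$ with different values leave at once as a pair of rank $i$.
3. For $i<L$, pool $i$ requests offers at rate $\gamma F_i$. It accepts a newcomer exactly when rule 2 pairs it at once.
4. A tuple in pool $L$ stays there until it is deleted.

A pair lasts half a lifetime on average, and each rank roughly halves the number of pairs. This is the source of the base 4.

**LEMMA 5.** *The tournament algorithm is 2-invariant, uses $O(L^2+N2^{-L})$ counterfeits on average, and has delay at most $L/2+O(1+L2^L/N)$.*

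### 4.4 Discussion

**Periodic releases.** Suppose that releases are issued only every $r/N$ time units, so that $r$ corresponds to the update volume of [16]. Between releases, regard a group that has lost a member as padded, and an unpublished newcomer as a padded singleton. The average number of padded groups is then at most $C+r$. Our lower-bound proofs use $c(t)$ only to bound the number of padded groups, so they hold with $C+r$ in place of $C$.

Conversely, our algorithms can run internally and publish periodically, with a uniformly random initial offset. This preserves the budget and can only shrink components. For $r\le C$, the bounds of Table 2 therefore change by at most additive constants.

**Utility.** The algorithms can be run separately in the cells of a partition of the quasi-identifier space, provided that each cell satisfies the assumptions above. No group then extends beyond its cell. We make no further claim about query accuracy and report no experiments. Our constants grow with $|\mathcal S|$ and have not been optimized.

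## 5. RELATED WORK

Earlier work falls into three groups. The first concerns re-publication itself. Byun et al. [2] treat insertions, Xiao and Tao [16] add deletions and introduce counterfeits, and Li and Zhou [9] allow values to change. Attacks that exploit the publisher's algorithm are studied in [15, 17]. Our upper bounds do not address such attacks, whereas the recovery in Theorem 1 needs no knowledge of the algorithm.

The second group concerns adversaries who learn some sensitive values, and it is the closest to this paper. Tao et al. [13] study such *corruption* for a single release, and one step of our rollback is an instance of it. Bu et al. [1] consider known values in serial publishing. He, Barman and Naughton [8] show that m-invariant releases can reveal that individuals hold equal values, and they give a defense based on minimum cuts. The observation that a leak travels along replacements is due to this line of work. To our knowledge, it has not considered how long a deleted tuple remains affected, or how that time depends on the number of counterfeits.

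The third group concerns deletion and intrusion in other settings. Garg et al. [7] and Cohen et al. [4] give general definitions of deletion, and pan-privacy [6] protects an algorithm's internal state against intrusion. Chakraborty et al. [3] and Massny et al. [11] study inference of deleted data through dependencies in the data. Here the values are independent and the publisher keeps the live table in the clear. All dependence is created by the releases.

We also borrow techniques. The derivative identity in the proof of Lemma 1 is the commutator test of Shpilka and Volkovich [12] for factoring multilinear polynomials. The lobby uses the quadratic drift argument of max-weight scheduling [14]. Its bounded size parallels the bounded-waste result of Courcoubetis and Weber [5] for stochastic bin packing.

## 6. CONCLUSIONS

Destroying a deleted tuple does not make an m-invariant publisher forget it. Under random updates and continuous re-publication, forgetting requires counterfeits, and the best delay is logarithmic in the number of real tuples per counterfeit. Under the assumptions of Section 4, we have determined the leading constant for every $m$ when $C\ge K\ln^2N$.

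Several questions remain. For $m\ge3$, our bounds differ by $O(\log\log(N/C))$. We do not know the leading constant for smaller budgets, or the best dependence on $k$ in Theorem 1. It would also be useful to treat other lifetime distributions, and adversaries who know the algorithm.

## APPENDIX

Given the past, the live tuples have independent exponential residual lifetimes. Each is therefore deleted at rate 1, whatever the publisher has done. The *drift* of a quantity is the sum of its possible jumps, weighted by their rates. Its expected change is the integral of its expected drift. This formula applies to all quantities below, since they grow at most exponentially in the number of insertions.

We view an update in two steps. First, a tuple is deleted, or is inserted as a singleton component. Then the new release may merge some live components.

**Proof of Theorem 1.** Put $a=3k-4$ and $\theta=\frac1a\ln\frac N{2kC}$. We may assume $\theta>0$. Fix a window $(s,s+\theta]$.

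A *chain* is a sequence $x_0,\dots,x_j$, with $j\ge0$, of tuples deleted in the window, where each $x_{i+1}$ is another member of the last group of $x_i$. The chain is *blocked* if the last group of $x_j$ is padded. By induction from the latest deletion backwards, a tuple deleted in the window is recoverable at time $s+\theta$ unless it starts a blocked chain. Let $B_s$ count the tuples that start one.

Give weight 1 to every tuple that is live at time $s$ or is inserted later. When $x$ is deleted, add its weight $w_x$ to the weight of every other real member of its last group. By induction, the weight of $y$ at its deletion is at least the number of tuples with a chain to $y$. Hence $B_s$ is at most the total weight deleted from padded groups during the window.

Let $V(t)=\sum_{x\in T(t)}w_x^2$. Insertions contribute $N$ to its drift. A group with a set $G$ of real members contributes

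$$\sum_{x\in G}\Big(\sum_{z\in G\setminus\{x\}}(2w_xw_z+w_x^2)-w_x^2\Big)\le(3|G|-4)\sum_{x\in G}w_x^2 .$$

The drift is thus at most $N+aV$. Since $\mathbb EV(s)\le N$ and $a\ge2$, we get $\mathbb EV(s+u)\le2Ne^{au}$.

At most $k\,c(t)$ live tuples lie in padded groups, so their total weight is at most $\sqrt{k\,c(t)V(t)}$. A second use of Cauchy–Schwarz gives

$$\mathbb EB_s\le\int_0^\theta\sqrt{2kN\,\mathbb Ec(s+u)}\;e^{au/2}\,du .$$

By concavity of the square root, the long-run average of $\mathbb EB_s$ over $s$ is at most

$$\frac2a\sqrt{2kNC}\,e^{a\theta/2}=\frac{2N}a .$$

The expected number of deletions in the window tends to $N\theta$ as $s\to\infty$. Therefore $\operatorname{avg}[rec]\ge N\theta-2N/a$. ∎

**Proof of Lemma 1.** Each constraint on a world concerns one group. The set of worlds is therefore a product over the components, and so is the posterior of an independent prior. This proves that members of extinct components are forgotten. The set $\Omega$ of admissible assignments of a component is nonempty and invariant under permutations of its signature $S$. This proves the statement about the uniform prior.

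Conversely, let a deleted tuple $x$ and a live tuple $z$ lie in one component. Define

$$P=\sum_{\omega\in\Omega}\ \prod_i y_{i,\omega(i)},$$

where $i$ ranges over the component and the $y_{i,v}$, for $v\in S$, are indeterminates.

We claim that $P$ is irreducible. It is homogeneous of degree 1 in each block $(y_{i,v})_{v\in S}$. In a nontrivial factorization, each block therefore occurs in exactly one of the two factors. The component then splits into nonempty parts $A$ and $B$ with $\Omega=\Omega_A\times\Omega_B$. By connectivity, some $i\in A$ and $j\in B$ have shared a group. Fix $v\in S$. By symmetry, each of $i$ and $j$ takes the value $v$ in some assignment. The product then contains an assignment in which both do. This is impossible, because the values in a group are distinct.

Now suppose that $x$ is forgotten. Let subscripts $x$ and $z$ denote differentiation by $y_{x,v}$ and $y_{z,v}$. When the $y$'s are the prior probabilities, the posterior probability of $\omega(x)=v$ is $y_{x,v}P_x/P$. Independence of the events $\omega(x)=v$ and $\omega(z)=v$ thus reads

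$$P\,P_{xz}=P_x\,P_z .$$

By homogeneity in each block, this holds for all positive $y$, so it is a polynomial identity. The irreducible $P$ must then divide $P_x$ or $P_z$. Both are nonzero and have smaller degree than $P$, a contradiction. ∎

**Proof of Lemma 2.** Consider a component with $\ell\ge1$ live tuples and a signature of size $\sigma\ge3$. Call it *whole* if $\sigma$ divides $\ell$, and *ragged* otherwise. A ragged component contains a padded group, so there are at most $c(t)$ of them.

Let $\psi=\ell-2$ for a whole component, $\psi=\ell-1$ for a ragged one, and $\psi=0$ for an extinct one. This potential has four properties.

- It is nonnegative. Also, $\ell\le3\psi$ for a whole component, and $\ell\le3\psi+1$ for a ragged one. Here we use $\sigma\ge3$.
- Merging two or more live components does not decrease the total, because $\sum_i\ell_i-2\ge\sum_i(\ell_i-1)$.
- A deletion from a whole component makes it ragged and leaves $\psi$ unchanged.
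- A deletion from a ragged component decreases $\psi$ by at most 2.

Let $q(t)$ count the quick tuples that are live at time $t$. Let $A(t)$ count the deletions during $(t,t+H]$ from ragged components with fewer than $L$ live tuples.

Follow the components of the $q(t)$ quick tuples from time $t$ on. They always have fewer than $L$ live tuples, and all are extinct by time $t+H$. Their total potential falls to zero, and it decreases only at deletions counted by $A(t)$. It was therefore at most $2A(t)$ at time $t$, which gives

$$q(t)\le6A(t)+c(t).$$

Since $\mathbb EA(t)\le L\int_t^{t+H}\mathbb Ec(s)\,ds$, we obtain $\operatorname{avg}[q]\le(6LH+1)C$.

Among the tuples inserted by time $h$, an expected number of at most $\eta Nh$ have a lifetime shorter than $\eta$. Each of the other quick ones contributes at least $\eta$ to $\int_0^{h+\eta}q(t)\,dt$. The lemma follows. ∎

**Proof of Theorem 2.** Assume $D<\infty$. By Lemma 1, the live components contain $U(t)=lin(t)+|T(t)|$ tuples in total, and $\operatorname{avg}[U]=N(D+1)$.

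*Part 1.* For a component with $s$ members, of which $\ell$ are live, put $\phi=s\ln(s/\max\{\ell,1\})\ge0$. Let $\Phi(t)$ be the sum of $\phi$ over all components, including the extinct ones.

An insertion adds 0 to $\Phi$. A merge does not increase it, by the log-sum inequality. A deletion with $\ell=1$ does not change it. For $\ell\ge2$, the deletions from a component contribute a drift of $s\,\ell\ln\frac{\ell}{\ell-1}\le s\ln4$. Hence

$$\mathbb E\Phi(h)\le\ln4\int_0^h\mathbb EU(t)\,dt\le\big(N(D+1)\ln4+o(1)\big)h. \tag{1}$$

Let $J(h)$ be the number of extinct components, and $M(h)$ their total size. A component with one live tuple contains a padded group, so $\mathbb EJ(h)\le(C+o(1))h$. Also, $\mathbb EM(h)=Nh-\mathbb EU(h)$. Since $D$ is finite, $\mathbb EU(h)$ stays bounded along some sequence $h\to\infty$.

Apply the inequality $s\ln s\ge s(1+\ln z)-z$, with $z=N/C$, to every extinct component. Along that sequence,

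$$\mathbb E\Phi(h)\ge(1+\Lambda)\,\mathbb EM(h)-\frac NC\,\mathbb EJ(h)\ge(N\Lambda-o(1))h .$$

Together with (1), this gives $(D+1)\ln4\ge\Lambda$.

*Part 2.* Put $L=e^\Lambda/\Lambda^3$. We may assume $L>1$, as the claim is otherwise trivial. Use Lemma 2 with $H=\ln L\le\Lambda$ and $\eta=1/\Lambda$. The long-run fraction of quick tuples is at most

$$\frac1\Lambda+\frac6\Lambda+\Lambda e^{-\Lambda}\le\frac8\Lambda .$$

The maximum of $\lceil L\rceil$ independent unit exponentials has mean $\sum_{i\le\lceil L\rceil}1/i>H$. Choose $B\ge H$ so that this maximum, truncated at $B$, still has mean at least $H$.

Let $R_x$ be the time from the insertion of $x$ until its component is extinct. If $x$ is not quick, there are two cases.

- Its component reaches at least $L$ live tuples within time $H$. The first such moment is a stopping time, and all those tuples must be deleted before extinction. Conditionally on the past at that moment, $\min\{R_x,B\}$ has mean at least $H$.
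- Otherwise $R_x>H$, so $\min\{R_x,B\}\ge H$.

The sum of $\min\{R_x,B\}$ over the tuples inserted by time $h$ is at most $\int_0^{h+B}U(t)\,dt$. Taking expectations and letting $h\to\infty$, we get

$$D+1\ge(1-8/\Lambda)H\ge H-8=\Lambda-3\ln\Lambda-8 .\qquad∎$$

The next two proofs use the following facts about a collection with imbalance $d$ and $Q=\sum_vd_v^2$. Adding a tuple of value $v$ changes $Q$ by $2d_v+1-1/m$, and removing one changes it by $-2d_v+1-1/m$. Adding or removing one tuple of every value leaves $d$ unchanged. Since $\sum_vn_vd_v=Q$, deletions contribute a drift of at most

$$-2Q+\sum_vn_v. \tag{2}$$

**Proof of Lemma 3.** Let $d=(d_{S,v})$ be any real array with $\sum_{v\in S}d_{S,v}=0$ for all $S$, and put $\mu_v=\min_{S\ni v}d_{S,v}$. We first show that, for some $\kappa=\kappa(m,p)\in(0,1]$,

$$\sum_vp_v\mu_v\le-2\kappa\|d\|_\infty. \tag{3}$$

The vector $mp$ lies in the relative interior of the polytope $\{x:0\le x_v\le1,\ \sum_vx_v=m\}$, whose vertices are the indicator vectors $\mathbf 1_S$. Hence $p=\sum_S\alpha_S\mathbf 1_S$ with every $\alpha_S>0$, and

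$$\sum_vp_v\mu_v=-\sum_S\alpha_S\sum_{v\in S}(d_{S,v}-\mu_v)\le0 .$$

Equality forces $d_{S,v}=\mu_v$ throughout, so that $\mu$ sums to zero on every set of $m$ values. The domain has more than $m$ values. Comparing sets that differ in one element shows that $\mu$ is constant, and therefore $d=0$. Compactness of $\{\|d\|_\infty=1\}$ and positive homogeneity now give (3).

Put $\gamma_0=\kappa\min_vp_v/(4|\mathcal S|)$. A newcomer is then offered with probability at most $\kappa$, so the offers are feasible. In every state, value $v$ reaches the lobby at a rate between $(1-\kappa)Np_v$ and $Np_v$.

Let $Q$ be summed over the queues. By (3) and $|\mu_v|\le\|d\|_\infty$, arrivals contribute a drift of at most $N-2\kappa N\|d\|_\infty$. Every queue lacks some value, so queue $S$ holds at most $mb$ tuples, where $b=\max_v|d_{S,v}|$. By (2), its deletions contribute at most $-2b^2+mb\le m^2/8$. As $Q(0)=0$ and $Q\ge0$,

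$$\operatorname{avg}\big[\|d\|_\infty\big]\le\frac{N+|\mathcal S|m^2/8}{2\kappa N}=O(1).$$

The lobby uses at most $m^2|\mathcal S|\,\|d\|_\infty$ counterfeits, which completes the proof. ∎

**Proof of Lemma 4.** Signatures never change, and each group holds every value of its signature once. The algorithm is thus m-invariant. The cohorts of one signature have ages spaced by $\Delta$, so their requests total at most

$$\gamma W\Big(2+\frac1{(1-\gamma)\Delta}\Big)\le4\gamma N,$$

and Lemma 3 applies. Now fix a cohort.

*Size.* Tuples of value $v$ enter at rate at most $\beta(\tau)=N\cdot\mathbf 1[\tau<\Delta]+\gamma g(\tau)$, and none enters after age $\tau^*$. Add fictitious entries, with independent lifetimes, to make the rate exactly $\beta$ up to that age. This shows that, for $\tau\le\tau^*$, the count $n_v(\tau)$ is stochastically dominated by a Poisson variable whose mean solves $y'=\beta-y$ with $y(0)=0$.

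On $[0,\Delta]$ we have $y\le N(1-e^{-\Delta})+\gamma W\le2W$. Afterwards $(2g)'=2\gamma g-2g\ge\beta-2g$. Hence $y\le2g$ up to age $\tau^*$.

Let $Z$ be the number of live members at age $\tau^*$, and $Y$ the number of tuples that ever enter. Since $g(\tau^*)=1$, we have $\mathbb EZ\le2m$ and $\mathbb EZ^2=O(1)$. Since $\int_0^{\tau^*}\beta\le3N\Delta$ and $N\Delta\ge1$, we have $\mathbb EY^2=O((N\Delta)^2)$.

*Counterfeits.* Groups arriving from the lobby do not change $Q$. Before age $\tau^*$, offers contribute a drift of at most

$$\gamma g\sum_{v:\,d_v<0}(2d_v+1)\le\gamma g\,(m-\|d\|_1).$$

With (2), this gives $(\mathbb EQ)'\le-2\,\mathbb EQ+3mg-\gamma g\,\mathbb E\|d\|_1$. Because $-g'/g\le1$,

$$(\mathbb EQ/g)'\le3m-\gamma\,\mathbb E\|d\|_1 .$$

Integrating from $Q(0)=0$ yields $\int_0^{\tau^*}\mathbb E\|d\|_1\,d\tau\le3m\tau^*/\gamma$.

The cohort holds $m\max_vd_v\le m\|d\|_1$ counterfeits. It also holds at most $m-1$ counterfeits per live member, a bound that we use after age $\tau^*$. The expected time integral of its counterfeits is therefore at most $3m^2\tau^*/\gamma+2m^2$. Cohorts open at rate $|\mathcal S|/\Delta$, which gives the stated average.

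*Delay.* A tuple deleted in the lobby is forgotten at once. The component of a cohort member lies inside its cohort. By Lemma 1, a member lingers for at most $\tau^*+R$, where $R$ is the time after age $\tau^*$ until the cohort has no live tuple.

Given the past at age $\tau^*$, the number $Y$ is known and $R$ has mean at most $Z$. Hence

$$\mathbb E[YR]\le\sqrt{\mathbb EY^2\;\mathbb EZ^2}=O(N\Delta).$$

Summing $\tau^*$ over tuples and $YR$ over cohorts gives $\operatorname{avg}[lin]\le N\tau^*+O(N)$. ∎

**Proof of Lemma 5.** Invariance is immediate. Since $(1+\gamma)^L\le e^{1/2}<2$, we have $F_i\le4N2^{-i}$. The requests for each signature total at most $4\gamma N$, so Lemma 3 applies. Fix a signature.

*Flow.* We claim that the expected number of survivors entering pool $i$ by time $h$ is at most $F_ih$. This is clear for $i=1$. Pool $i<L$ accepts at most one of the two values at any moment, so it accepts at most $\gamma F_ih$ newcomers in expectation. It therefore forms at most $(1+\gamma)F_ih/2=F_{i+1}h$ pairs in expectation. Each pair sends one survivor to pool $i+1$, which proves the claim.

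*Counterfeits.* For $i<L$, let $\delta$ be the difference between the counts of the two values in pool $i$. The pool holds $|\delta|$ tuples.

The two members of a pair are deleted at equal rates. An entering survivor thus changes $\delta$ by $+1$ or $-1$ at equal rates, and adds 1 to $\delta^2$ in expectation. Deletions inside the pool decrease $\delta^2$. Offers contribute a drift of at most $\gamma F_i(1-2|\delta|)$. Consequently

$$0\le\mathbb E\,\delta(h)^2\le(1+\gamma)F_ih-2\gamma F_i\int_0^h\mathbb E|\delta(t)|\,dt,$$

and $\operatorname{avg}[|\delta|]\le1/\gamma=O(L)$. Pool $L$ has average size at most $F_L$. Summing over pools and signatures gives $O(L^2+N2^{-L})$ counterfeits.

*Delay.* Outside the lobby, the live part of a component is one pair or one pooled tuple. The component of a given tuple is a pair at most once for each rank $0,\dots,L-1$, for an expected time of $1/2$ each. It spends an expected time of at most 1 in pool $L$. These periods contribute at most $N(L/2+1)$ to $\operatorname{avg}[lin]$.

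By induction, a component whose live tuple is in pool $i$ has at most $2^i$ members. The pools $i<L$ therefore contribute at most $|\mathcal S|\sum_{i<L}2^i/\gamma=O(L2^L)$. ∎

**Proof of Theorem 3.** Throughout, $K\ge1$ is large in terms of $m$ and $p$, and $2<\Lambda\le\ln N$.

For part 2, use Lemma 4 with $\gamma=\gamma_0/\Lambda$ and $\Delta=K\Lambda^2/C\in[1/N,1]$. Then

$$\ln W=\Lambda+2\ln\Lambda+\ln K,\qquad\tau^*\le1+(1+2\gamma)\ln W .$$

The average number of counterfeits is $O(1+C(1+\ln K)/K)$, with a constant independent of $K$. This is at most $C$ for large $K$. The delay is at most $\Lambda+2\ln\Lambda+O(1)$.

For part 3, write the counterfeit bound of Lemma 5 as $K_1(L^2+N2^{-L})$ with $K_1\ge1$, and take $L=\lceil\log_2(2K_1N/C)\rceil$. Then $K_1N2^{-L}\le C/2$. Since $L=O(\log N)$, also $K_1L^2\le C/2$ for large $K$. Finally, $L2^L/N=O(L/C)=O(1)$, so the delay is at most $\log_4(N/C)+O(1)$.

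Part 1 follows from part 2 unless $C<K\ln^2N$, in which case $\ln N=O(\Lambda)$. Use Lemma 4 with $\Delta=\ln N$ and $\gamma=\gamma_0$. Then $\tau^*\le3\ln N$. The average number of counterfeits is bounded by a constant independent of $K$, so it is at most $C$ for large $K$. The delay is $O(\log N)=O(\Lambda)$. ∎
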